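\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}

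\title{Separating Flow Matching in Latent Space from Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for flow matching in latent space require a network that approximates the latent velocity field, and in general this network has exponential size. We ask whether a good autoencoder removes that cost for targets that have a small autoregressive model. We answer no for autoencoders whose noise is independent across small blocks of latent coordinates, which include all deterministic and all diagonal Gaussian encoders. Assuming correlation-intractable hash functions, we construct one prompted autoregressive model of polynomial size whose velocity field has no polynomial-size approximation in any such latent space of polynomial dimension and signal-to-noise ratio. Unconditionally, for data of $D$ bits and blocks of size $q\le D^{1/3}$, a velocity model that may call the exact autoregressive model needs $\exp(\widetilde\Omega(D/\sqrt q))$ parameters or calls. This exponent is sharp, and with blocks of size $D^{2+o(1)}$ a single call suffices. The main tool is a reverse data-processing inequality for the Gaussian channel.
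\end{abstract}

\section{Introduction}

Two constructions account for most large generative models. An autoregressive model produces a sample one token at a time. A latent diffusion or flow model maps the data to a continuous space by an autoencoder and learns a velocity field that carries Gaussian noise to the encoded distribution \citep{rombach,lipman}. The autoencoder is trained beforehand and then frozen, and prompts are given to the velocity network. This design began with images and now competes with autoregression on text \citep{cola,aurora}. Behind it lies the expectation that a well-chosen latent space makes the velocity field easy to represent.

Most theory takes this representation as its starting point. An accurate score or velocity leads to an accurate sampler \citep{chen2023,benton}, and statistical rates are known under smoothness or low intrinsic dimension \citep{oko,chakraborty}. \citet{jiao} treat the whole pipeline, with a pre-trained Lipschitz autoencoder, a transformer velocity field, and a target that may differ from the pre-training distribution. They show that the limiting Wasserstein error is controlled by the reconstruction error and the domain shift. Their transformer has size exponential in the latent dimension, and they name conditional models and the curse of dimensionality as directions for further work. Exponential size is unavoidable for arbitrary targets. The question is whether it can be avoided for targets that are themselves simple, and a natural benchmark for simplicity is the competing method: the target has a small autoregressive model.

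In a \emph{fixed} representation, denoising can be hard even when sampling is easy. \citet{ghio} compare flows and autoregressive samplers on spin-glass models. \citet{montanari} derive failures of diffusion sampling from conjectured information-computation gaps. Cryptographic hardness is known for score estimation \citep{song} and for posterior sampling \citep{gupta}. Closest in spirit to our question, \citet{kim} show that masked diffusion must solve intractable subproblems on data that is easy to generate from left to right. These results do not exclude that a change of representation removes the difficulty. In fact \citet{montanari} point out that their example becomes easy in suitable latent variables. A separate line of work counts the denoiser evaluations that a sampler needs \citep{anari,xun,chenwang}, whereas our concern is the cost of a single evaluation.

In this paper we prove a lower bound that holds in all latent spaces of the usual kind at once. We also identify a resource that these latent spaces lack, namely encoder noise that is correlated across many coordinates.

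\subsection{Our main contributions}

Let the data consist of $D$ bits. Call an encoder $q$-local if, given its input, its output is independent across blocks of at most $q$ coordinates. The dependence on the input is arbitrary, so deterministic encoders and diagonal Gaussian encoders are $1$-local. In this summary the latent dimension and the final signal-to-noise ratio are polynomial in $D$.

\begin{itemize}
\item We separate latent flow matching from autoregression (Theorem~\ref{thm:main}). Under a cryptographic assumption, there is one prompted autoregressive model of polynomial size with the following property. For every $D^{1/3}$-local encoder, paired with a polynomial-size decoder that reconstructs the data, the excess loss of every polynomial-size velocity network tends to infinity. There is no domain shift in this example.

\item We prove an unconditional and quantitatively sharp form of the separation (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:law}). The velocity model may be trained on the target without restriction and may call its exact next-token probabilities. For $q=D^\beta$ with $0\le\beta<2/5$, the optimal cost is $\exp(D^{1-\beta/2+o(1)})$. With $q=D^{2+o(1)}$, one fixed autoencoder reduces the cost to a single call for every target.

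\item We prove a reverse data-processing inequality (Theorem~\ref{thm:reverse}). For a $q$-local encoder, raising the signal-to-noise ratio by a factor $1+\widetilde\Theta(q^{-1/2})$ at most doubles the information about the data, up to one nat. The latent dimension enters only through logarithms.
\end{itemize}

The lower bounds concern the flow matching loss. They therefore apply to the variational likelihood bound and to every convergence analysis that proceeds through velocity error. They do not say that a field with large loss must produce bad samples, which is false in general \citep{montanari}.

\subsection{Organization}

Section~\ref{sec:prelim} describes the models. Section~\ref{sec:info} studies how quickly a latent space can release information. Section~\ref{sec:approx} gives the unconditional bounds on approximating the velocity field, and Section~\ref{sec:main} gives the separation for polynomial-size networks. All proofs are in the appendices.

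\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.} For $b\in\{0,1\}^D$ we write $b_{\le i}$ for its first $i$ bits, and $uw$ denotes concatenation. For a distribution $\gamma$ on $\{0,1\}^D$ and a shorter string $u$, $\gamma(u)$ is the probability of the prefix $u$. The symbols $H$, $h$, $I$, $\KL$ and $\TV$ denote entropy, differential entropy, mutual information, relative entropy and total variation. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde\Omega$, $\widetilde\Theta$ hide logarithmic factors. We assume $D\ge3$.

\subsection{Networks and autoregressive models}

The next-token function of $\gamma$ maps a prefix $u$ to $\gamma(u1)/\gamma(u)$, and to $1/2$ if $\gamma(u)=0$. An autoregressive model computes this function. A prompted autoregressive model does so for a family $\gamma_{\bc}$, with the prompt $\bc$ as an additional input.

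A \emph{polynomial-size network} is a sequence of Boolean circuits with $D^{O(1)}$ gates. Real inputs are clipped and rounded to fixed-point numbers with $D^{O(1)}$ digits, and real outputs are fixed-point numbers. This covers transformers of polynomial size evaluated at polynomial precision, with either softmax attention or the attention of \citet{jiao}. Conversely, ReLU feedforward layers simulate Boolean gates, so every such circuit is a transformer of polynomial size.

Our unconditional results use a model with no limit on computation.

\begin{definition}[Velocity model]
A velocity model with $S$ parameter bits and $Q$ calls is a family $\{\bv_\theta:\theta\in\{0,1\}^S\}$ of measurable procedures. On input $(\bx,t)$, the procedure $\bv_\theta$ makes at most $Q$ adaptive queries to the next-token function of the target and returns a vector in $\R^d$.
\end{definition}

\subsection{Pre-training}

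An autoencoder consists of a Markov kernel $\Enc$ from $\{0,1\}^D$ to $\R^d$ and a measurable map $\Dec:\R^d\to\{0,1\}^D$. Neither receives the prompt or calls the autoregressive model. Given data $b$, draw $X_1\sim\Enc(b)$ and an independent $X_0\sim\mathcal N(0,I_d)$, and set
\[
X_t=tX_1+\sqrt{1-t^2}\,X_0,\qquad 0\le t\le T,
\]
where $T<1$ is the early stopping time. As in \citet{jiao}, the decoder is applied at time $T$.

\begin{assumption}[Local noise]\label{ass:local}
There is a partition of the $d$ coordinates into blocks of size at most $q\le d$ such that, for every $b$, the blocks of $X_1\sim\Enc(b)$ are independent.
\end{assumption}

\begin{assumption}[Bounded moments]\label{ass:moment}
For every $b$, $\E[\|X_1\|^2\mid b]\le B^2$.
\end{assumption}

\begin{assumption}[Reconstruction]\label{ass:recon}
For uniformly distributed $b$, $\Prb(\Dec(X_T)=b)\ge0.99$.
\end{assumption}

\begin{remark}
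Assumption~\ref{ass:local} restricts only the randomness of the encoder. Every latent coordinate may depend on all of the data. The encoders of \citet{jiao} have $q=1$, and so does every variational encoder with a data-dependent mean and diagonal covariance. An encoder that samples each latent token independently has $q$ equal to the token dimension. Lossy decoders are treated in Remark~\ref{rem:lossy}.
\end{remark}

The size of the latent space enters our bounds through
\[
\Lambda=\log\frac{Dd(1+B^2)}{1-T}\ge1,\qquad\qquad \Gamma=\frac{D}{\sqrt q\,\Lambda^4}.
\]
The lower bounds assume that, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{eq:size}
D\ge C_0\,q^{5/2}\Lambda^{13}.
\end{equation}

\subsection{Flow matching}

For $b\sim\gamma$, the flow matching loss is
\[
\cL_\gamma(\bv)=\frac1T\int_0^T\E\Big\|X_1-\frac{t}{\sqrt{1-t^2}}X_0-\bv(X_t,t)\Big\|^2dt .
\]
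Its minimizer is $\bv^*(\bx,t)=(\E[X_1\mid X_t=\bx]-t\bx)/(1-t^2)$, and the excess loss is the time average of $\E\|\bv-\bv^*\|^2$. We prove lower bounds for the smaller quantity
\[
\cK_\gamma(\bv)=\int_0^Tt\,\E\|\bv(X_t,t)-\bv^*(X_t,t)\|^2dt\ \le\ \cL_\gamma(\bv)-\cL_\gamma(\bv^*).
\]
It is the number of nats by which the variational likelihood bound of $\bv$ is worse than that of $\bv^*$ \citep{kingma}.

It is convenient to use the signal-to-noise ratio $s=t^2/(1-t^2)$ as time. It runs up to $\bar s=T^2/(1-T^2)$. Let $Y_s=sX_1+N_s$, where $N$ is an independent Brownian motion. Then $(b,X_1,Y_s)$ has the law of $(b,X_1,tX_t/(1-t^2))$, and we regard $\Dec$ as a function of $Y_{\bar s}$. A velocity $\bv$ corresponds to the denoiser $M=(1-t^2)\bv+t\bx$. With $M^*_s=\E[X_1\mid Y_s]$,
\begin{equation}\label{eq:K}
\cK_\gamma(\bv)=\frac12\int_0^{\bar s}\E\|M(Y_s,s)-M_s^*\|^2ds .
\end{equation}

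We use two classical identities. Consider two laws of $X_1$ with finite second moments. Let $\mu_s,\mu_s'$ be the corresponding laws of $Y_s$ and $M^*,M'$ the posterior means. With expectations under the first law,
\begin{equation}\label{eq:immse}
I(X_1;Y_s)=\frac12\int_0^s\E\|X_1-M_r^*\|^2dr,\qquad
\KL(\mu_s\|\mu_s')=\frac12\int_0^s\E\|M_r^*-M_r'\|^2dr
\end{equation}
\citep{gsv,verdu}.

For a string $u$ of length at most $D$, let $\mu_s^u$ be the density of $Y_s$ when $b$ is uniform among the extensions of $u$. From now on $\mu_s$ denotes this density for the empty string.

\section{Information in Latent Space}\label{sec:info}

An autoregressive model predicts later bits from earlier ones. A denoiser could use it directly if the noisy latent revealed the bits of $b$ in order. This would require many sharp transitions as $s$ grows. The following theorem limits how sharp a transition can be.

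\begin{theorem}[Reverse data processing]\label{thm:reverse}
Suppose Assumptions~\ref{ass:local} and~\ref{ass:moment} hold. There is an absolute constant $c_0\in(0,1)$ such that, with $\tau=c_0/(\sqrt q\,\Lambda^3)$, for every distribution of $b$ and every $0<s\le\bar s$,
\[
I(b;Y_{(1+\tau)s})\le 2\,I(b;Y_s)+1 .
\]
\end{theorem}

We prove this in Appendix~\ref{app:reverse}.

\begin{remark}
For a deterministic encoder the inequality holds with $\tau=1$, because $I(X_1;Y_s)$ is concave in $s$. For a random encoder $I(b;Y_s)$ need not be concave. Lemma~\ref{lem:code}, applied to many independent bits, shows that the power $q^{-1/2}$ cannot be improved. It is well known that Gaussian noise levels in dimension $d$ are hard to distinguish at relative distance below $d^{-1/2}$. The theorem replaces $d$ by the block size, and it gives a multiplicative bound even when each block carries very little information.
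\end{remark}

We fix a geometric sequence of noise levels and two further parameters:
\begin{gather*}
W=\lceil 2\Lambda/\tau\rceil,\qquad s_k=\bar s\,(1+\tau)^{k-W}\quad(0\le k\le W),\\
\lambda=\Big\lfloor\frac{D}{1000W}\Big\rfloor,\qquad A=\frac{\lambda}{1000}.
\end{gather*}
Under \eqref{eq:size}, $A$ is within an absolute constant factor of $\Gamma$. Let $\cI$ be the set of integers in $(D/4,D/2]$.

\begin{lemma}[Information arrives out of order]\label{lem:level}
Suppose Assumptions~\ref{ass:local}--\ref{ass:recon} and \eqref{eq:size} hold. Let $i\in\cI$ and $b\in\{0,1\}^D$ be independent and uniform. There is a function $k=k(i,b)\in\{1,\dots,W\}$ such that, with probability at least $0.9$, we have $\Dec(Y_{\bar s})=b$ and, at $\by=Y_{s_k}$,
\begin{equation}\label{eq:level}
e^{A/4}\max\big\{\mu_{s_k}^{b_{\le i}}(\by),\ \mu_{s_k}(\by)\big\}\ \le\ \mu^b_{s_k}(\by)\ \le\ 2^i\mu_{s_k}(\by).
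\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:level}. The right inequality says that the noisy latent holds at most $i$ bits of information in total. The left inequality says that it already holds $A/4$ nats about the bits \emph{after} position $i$.

\section{Approximation}\label{sec:approx}

Our hard targets are graphs of hash functions. For $G:\{0,1\}^i\to\{0,1\}^{D-i}$, let $\gamma_G$ be the law of $u\,G(u)$ with $u$ uniform. For $k\le W$ and $\by\in\R^d$ define
\[
R_{i,k,\by}=\Big\{(u,w)\in\{0,1\}^i\times\{0,1\}^{D-i}:\ \mu_{s_k}^{uw}(\by)\ge e^{A/4}\max\{\mu^u_{s_k}(\by),\mu_{s_k}(\by)\}\Big\}.
\]
By Markov's inequality this relation is sparse in two ways:
\begin{equation}\label{eq:sparse}
\max_{u,\by}\ \Prb_{w\text{ uniform}}\big((u,w)\in R_{i,k,\by}\big)\le e^{-A/4},\qquad
\max_{u,w}\ \Prb_{\by\sim\mu_{s_k}}\big((u,w)\in R_{i,k,\by}\big)\le e^{-A/4}.
\end{equation}

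At the level given by Lemma~\ref{lem:level}, a noisy latent of $\gamma_G$ could just as well have come from uniform data, so it can be produced without knowing $G$. Denoising it nevertheless yields a string $u$ whose hash satisfies the sparse relation. The next lemma makes this precise.

\begin{lemma}[An accurate velocity solves a search problem]\label{lem:reduction}
Suppose Assumptions~\ref{ass:local}--\ref{ass:recon} and \eqref{eq:size} hold. Let $\bc$ be a finitely valued random variable that determines a uniform $i\in\cI$ and a function $G:\{0,1\}^i\to\{0,1\}^{D-i}$. Assume that, given $i$, the values of $G$ are uniform and pairwise independent. Let $\bv_{\bc}$ be velocity fields with $\varepsilon=\E\,\cK_{\gamma_G}(\bv_{\bc})<\infty$. Consider the following procedure.
\begin{enumerate}
\item Independently of $\bc$, draw $k$ uniformly from $\{1,\dots,W\}$ and then $\by\sim\mu_{s_k}$.
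\item Run an Euler--Maruyama scheme from $\by$ at time $s_k$ to time $\bar s$, with the denoiser of $\bv_{\bc}$ as drift.
\item Apply $\Dec$ and return the first $i$ bits $\widehat u$.
\end{enumerate}
There is such a scheme, not depending on $\bc$ and using at most $e^{C\Lambda}$ evaluations of $\bv_{\bc}$, for which
\[
\Prb\big((\widehat u,G(\widehat u))\in R_{i,k,\by}\big)\ge e^{-20\varepsilon-26}/W .
\]
\end{lemma}

Appendix~\ref{app:reduction} specifies the scheme and proves the lemma. Taking $G$ uniformly random gives the unconditional bound.

\begin{theorem}[Exponential cost]\label{thm:lower}
Suppose Assumptions~\ref{ass:local}--\ref{ass:recon} and \eqref{eq:size} hold. There is an absolute constant $c_1>0$ with the following property. Let $\widetilde\gamma_1$ be any distribution on $\{0,1\}^D$, let $\delta\in[1/D,1]$, and consider any velocity model with $S\ge1$ parameter bits and $Q\ge1$ calls such that $SQ\le e^{c_1\Gamma}$. Then there is a target $\gamma_1$ with $\TV(\gamma_1,\widetilde\gamma_1)\le\delta$ and
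\[
\min_{\theta\in\{0,1\}^S}\cK_{\gamma_1}(\bv_\theta)\ \ge\ c_1\delta\,\Gamma=\frac{c_1\delta D}{\sqrt q\,\Lambda^4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
The minimum over $\theta$ is taken after the target is chosen, so unlimited data and training time do not help. If $\widetilde\gamma_1$ is the pre-training distribution, the domain shift in the sense of \citet{jiao} is $W_2(\widetilde\gamma_1,\gamma_1)\le\sqrt{\delta D}$. For $q=1$ and $\Lambda=O(\log D)$, a polylogarithmic shift, in a cube of diameter $\sqrt D$, already forces unbounded excess loss. With $\delta=1$ the likelihood bound loses $\widetilde\Omega(D)$ nats.
\end{remark}

The dependence on $q$ is not an artifact of the proof. Correlated encoder noise can hide each bit until a prescribed noise level.

\begin{theorem}[Matching construction]\label{thm:upper}
Let $\alpha\in(0,1]$, $\varepsilon\in(0,1/2)$ and $n\in\{1,\dots,D\}$. There is an autoencoder with latent values in $\{0,1\}^d$ that satisfies Assumptions~\ref{ass:local}--\ref{ass:recon} with
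\[
T=1/\sqrt2,\qquad q\le C_\alpha\, n^{2+\alpha}\log^2(D/\varepsilon),\qquad d\le Dq,\qquad B=\sqrt d,
\]
and there is a velocity model $\bv$ with no parameters and at most $2^{\lceil D/n\rceil}-1$ calls, such that for every target $\gamma_1$,
\[
\cL_{\gamma_1}(\bv)-\cL_{\gamma_1}(\bv^*)\le\varepsilon .
\]
In particular, one call suffices when $n=D$.
\end{theorem}

\begin{corollary}[Square-root law]\label{cor:law}
Consider autoencoders that satisfy Assumptions~\ref{ass:local}--\ref{ass:recon} with block size at most $q$ and with $d,B,(1-T)^{-1}\le D^2$. Let $Q^*(D,q)$ be the least number of calls with which some velocity model without parameters, for some such autoencoder, has excess loss at most $1$ on every target. For every fixed $0\le\beta<2/5$,
\[
\log Q^*\big(D,\lfloor D^\beta\rfloor\big)=D^{1-\beta/2+o(1)} .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}.

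\section{End-to-end Separation}\label{sec:main}

Theorem~\ref{thm:lower} treats the autoregressive model as a black box. We now remove this restriction and compare actual network sizes. Some complexity assumption is to be expected, since for the identity encoder the velocity field of a polynomial-size autoregressive model can be computed in polynomial space. We use the following notion of \citet{cgh}.

\begin{assumption}[Correlation intractability]\label{ass:ci}
There are hash functions $F_\kappa:\{0,1\}^D\to\{0,1\}^D$, with a random key $\kappa$ of polynomial length and with $(\kappa,u)\mapsto F_\kappa(u)$ computable in polynomial size, that have the following property. Let $R_D\subseteq\{0,1\}^D\times\{0,1\}^D$ be any relations with $\max_u\Prb_w((u,w)\in R_D)\le2^{-\sqrt D}$ for uniform $w$. Then every polynomial-size circuit, given $\kappa$, finds $u$ with $(u,F_\kappa(u))\in R_D$ with probability $D^{-\omega(1)}$.
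\end{assumption}

This is the hash property behind the Fiat--Shamir transform for proofs. It is a stronger assumption than the existence of one-way functions. A random oracle has it, and constructions from strong cryptographic assumptions are given by \citet{krr} and \citet{ccrr}. The key may be longer than the input and output, so the impossibility results of \citet{cgh} do not apply.

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption~\ref{ass:ci} holds. There are a random prompt $\bc$ and targets $\gamma_{\bc}$ on $\{0,1\}^D$ with the following properties.
\begin{enumerate}
\item The family $\gamma_{\bc}$ has an exact prompted autoregressive model of polynomial size.
\item The data distribution $\E\gamma_{\bc}$ is uniform, so Assumption~\ref{ass:recon} asks only for reconstruction of this distribution.
\item Take any autoencoders that satisfy Assumptions~\ref{ass:local}--\ref{ass:recon}, with $q\le D^{1/3}$, with $d,B,(1-T)^{-1}\le D^{O(1)}$, and with $\Dec$ a polynomial-size network. Then every polynomial-size network $\bv(\bx,t,\bc)$ satisfies
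\[
\frac{\E_{\bc}\big[\cL_{\gamma_{\bc}}(\bv)-\cL_{\gamma_{\bc}}(\bv^*)\big]}{\log D}\ \ge\ \frac{\E_{\bc}\,\cK_{\gamma_{\bc}}(\bv)}{\log D}\ \longrightarrow\ \infty\qquad(D\to\infty).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The target is chosen before the autoencoder. The autoencoder may therefore be designed for this very target, and its encoder need not be efficiently computable.

\begin{remark}[Lossy autoencoders]\label{rem:lossy}
Exact reconstruction is not essential. Let $\mathcal C:\{0,1\}^D\to\{0,1\}^{D'}$ be a systematic code with $D'=O(D)$ that corrects a constant fraction $\beta_0$ of errors, with polynomial-time encoding and decoding \citep{spielman}. Replace $b$ by $\mathcal C(b)$. The new target still has a polynomial-size autoregressive model. Suppose a real-valued decoder has $\E\|\Dec(X_T)-\mathcal C(b)\|^2\le\beta_0D'/400$. Rounding its output produces at most $4\|\Dec(X_T)-\mathcal C(b)\|^2$ wrong bits, so error correction recovers $b$ with probability at least $0.99$. Theorem~\ref{thm:main} thus extends to autoencoders with a small constant mean squared error per coordinate.
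\end{remark}

\section{Conclusion and Future Work}

Reconstruction error and domain shift control latent flow matching when network size is unrestricted. We have shown that they do not when size is limited. Under Assumption~\ref{ass:ci}, no autoencoder with local noise and polynomial parameters makes the velocity field of every small autoregressive model easy to approximate. In the black-box model the cost is $\exp(D/\sqrt q)$ up to lower-order factors in the exponent, with no assumption.

The hypotheses indicate how a design can escape the bound. It can correlate the encoder noise, give the prompt to the autoencoder, or use a superpolynomial signal-to-noise ratio. It can also assign different noise levels to different tokens, as in \citet{forcing} and \citet{arriola}.

Three questions remain open. We do not know the optimal cost for block sizes between $D^{2/5}$ and $D^2$. We do not know whether Theorem~\ref{thm:main} follows from one-way functions alone. Finally, the encoder of Theorem~\ref{thm:upper} is built from error-correcting codes, and it would be useful to know whether a pre-training objective can learn one with the same effect.

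\appendix

\section{Information Analysis}

In this appendix $Z\sim\mathcal N(0,I)$ is independent of the data and of the encoder. Superscripts $(j)$, $(<j)$ and $(-j)$ select block $j$, the earlier blocks, and all other blocks. The vector $U=\sqrt sX_1+Z$ is a rescaling of $Y_s$, and $\E\|\sqrt sX_1\|^2\le e^\Lambda$ for $s\le\bar s$.

\subsection{Proof of Theorem~\ref{thm:reverse}}\label{app:reverse}

Let $m=\lceil C\Lambda\rceil$ with $C$ large, and let $r=1/(100m\sqrt q)$. For real $|\zeta|<1$ put
\[
g_j(\zeta)=I\Big(b;\ \sqrt sX_1^{(j)}+\frac{Z^{(j)}}{\sqrt{1+\zeta}}\ \Big|\ U^{(<j)}\Big).
\]
This function is nonnegative and nondecreasing. It is a difference of two conditional entropies. By Lemma~\ref{lem:entropy} there is a polynomial $P$ of degree at most $m$ with $|g_j-P|\le1/(3d)$ on $[-r/2,r/2]$. In particular $|P|\le g_j(0)+1/(3d)$ on $[-r/2,0]$.

A polynomial of degree $m$ that is bounded by $1$ on $[-1,1]$ is bounded at $x>1$ by the Chebyshev polynomial $\cosh(m\operatorname{arccosh}x)$. At $x=1+1/(2m^2)$ this is at most $\cosh1<2$. Under the substitution $x=1+4\zeta/r$, this point is $\zeta=r/(8m^2)$. For $c_0$ small we have $\tau\le r/(8m^2)$, and hence
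\begin{equation}\label{eq:oneblock}
g_j(\tau)\le2g_j(0)+1/d .
\end{equation}

We now sum over blocks, as in the usual tensorization of channel comparisons. Let $\bar U=\sqrt sX_1+Z/\sqrt{1+\tau}$. The blocks are independent given $b$. Also $(\bar U^{(j)},U^{(<j)})$ is obtained in law from $(\bar U^{(j)},\bar U^{(<j)})$ by adding independent noise to the second component. Therefore
\[
I(b;\bar U^{(j)}\mid\bar U^{(<j)})=h(\bar U^{(j)}\mid\bar U^{(<j)})-h(\bar U^{(j)}\mid b)\le h(\bar U^{(j)}\mid U^{(<j)})-h(\bar U^{(j)}\mid b)=g_j(\tau).
\]
There are at most $d$ blocks, and $\sum_jg_j(0)=I(b;U)$. The chain rule and \eqref{eq:oneblock} give $I(b;\bar U)\le2I(b;U)+1$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

Since $W$ is of order $\sqrt q\Lambda^4$, condition \eqref{eq:size} says that $D/(q\Lambda W^3)$ exceeds a large constant. In particular $A$ and $A\lambda/D$ exceed any prescribed constant multiple of $\Lambda$, and $W<D\le e^\Lambda$. For $0\le i\le D/2$ and $0\le k\le W$ define
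\[
\imath_{i,k}=\log\frac{\mu^b_{s_k}(Y_{s_k})}{\mu_{s_k}^{b_{\le i}}(Y_{s_k})},\qquad
K_{i,k}(b)=\E[\imath_{i,k}\mid b]=\KL\big(\mu^b_{s_k}\|\mu_{s_k}^{b_{\le i}}\big).
\]
Let $A_i=A(1+2i/D)\in[A,2A]$. Let $k_i=k_i(b)$ be the least $k$ with $K_{i,k}(b)>A_i$, or $\infty$ if there is none.

\medskip\noindent$\bullet$ \textbf{Step 1: the range of $k_i$.}
We have $s_0\le\bar se^{-\Lambda}\le1/(1+B^2)$. Convexity of relative entropy gives $K_{i,0}\le2s_0B^2<A$, so $k_i\ge1$.

Let $\mathcal D_b=\{\Dec=b\}$. By Assumption~\ref{ass:recon}, $\mu^b_{\bar s}(\mathcal D_b)\ge1/2$ for all but a fraction $0.02$ of strings. The sets $\mathcal D_b$ are disjoint, and a prefix of length $i\le D/2$ has at least $2^{D/2}$ extensions. So for each $i$, $\mu_{\bar s}^{b_{\le i}}(\mathcal D_b)\le2^{-D/4}$ for all but a fraction $2^{-D/4}$ of strings. When both inequalities hold, data processing gives $K_{i,W}\ge(D/8-1)\log2>2A$. Hence, except with probability $0.03$, $k_i\le W$ for all $i\le D/2$.

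\medskip\noindent$\bullet$ \textbf{Step 2: nearby prefixes share a level.}
For $\lambda\le i\le D/2$, Jensen's inequality gives
\[
\E e^{K_{i,k}-K_{i-\lambda,k}}\le\E\frac{\mu_{s_k}^{b_{\le i-\lambda}}(Y_{s_k})}{\mu_{s_k}^{b_{\le i}}(Y_{s_k})}=1 .
\]
Except with probability $D^2e^{-2A\lambda/D}\le0.01$, we therefore have $K_{i,k}-K_{i-\lambda,k}\le A_i-A_{i-\lambda}$ for all such $i$ and all $k$. This implies $k_{i-\lambda}\le k_i$.

On this event and that of Step 1, the sequence $k_i$ is nondecreasing along each residue class modulo $\lambda$ and takes values in $\{1,\dots,W\}$. So $k_i\ne k_{i-\lambda}$ for at most $\lambda W\le D/1000$ indices. Since $|\cI|\ge D/5$, a uniform $i\in\cI$ has $k_i=k_{i-\lambda}$ except with a further probability $0.01$.

\medskip\noindent$\bullet$ \textbf{Step 3: the upper bound in \eqref{eq:level}.}
Fix $i\in\cI$, a prefix $u$ of length $i-\lambda$, and $k\in\{1,\dots,W\}$ with $p_k=\Prb(k_{i-\lambda}=k\mid b_{\le i-\lambda}=u)>0$. Let $\nu$ be the law of $b$ given $b_{\le i-\lambda}=u$ and $k_{i-\lambda}=k$. By the definition of $k_{i-\lambda}$,
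\[
I_\nu(b;Y_{s_{k-1}})\le\E_\nu K_{i-\lambda,k-1}\le2A .
\]
Theorem~\ref{thm:reverse}, applied to $\nu$, gives $I_\nu(b;Y_{s_k})\le4A+1$. The density $\mu^u_{s_k}$ is at least $p_k$ times the density of $Y_{s_k}$ under $\nu$, so
\[
\E_\nu K_{i-\lambda,k}\le4A+1+\log(1/p_k).
\]
The negative part of $\imath_{i-\lambda,k}$ has conditional mean at most $1$, because $\E[e^{-\imath_{i-\lambda,k}}\mid b]=1$. Averaging over $k$ and $u$,
\[
\E\big[(\imath_{i-\lambda,k_{i-\lambda}})_+\,;\ k_{i-\lambda}<\infty\big]\le4A+2+\log(W+1)\le5A .
\]
By Markov's inequality, the event that $k_{i-\lambda}<\infty$ and $\imath_{i-\lambda,k_{i-\lambda}}>\lambda\log2$ has probability at most $0.01$. Outside it, at the level $k=k_{i-\lambda}$ and the point $Y_{s_k}$,
\[
\mu^b_{s_k}\le2^\lambda\mu_{s_k}^{b_{\le i-\lambda}}\le2^\lambda\,2^{i-\lambda}\mu_{s_k}.
\]

\medskip\noindent$\bullet$ \textbf{Step 4: the lower bound in \eqref{eq:level}.}
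Fix $i$ and apply Lemma~\ref{lem:variance} conditionally on $b_{\le i}$. The mutual information is at most $D$, so Chebyshev's inequality gives
\[
\Prb\big(|\imath_{i,k}-K_{i,k}|>A/2\text{ for some }1\le k\le W\big)\le\frac{CWq\Lambda D}{A^2}\le\frac{Cq\Lambda W^3}{D}\le0.01 .
\]
Outside this event $\imath_{i,k_i}\ge A/2$ whenever $k_i$ is finite. Moreover $\E e^{\imath_{i,k}-\imath_{0,k}}=1$. So $\imath_{0,k}\ge\imath_{i,k}-A/4$ for all $1\le k\le W$, except with probability $We^{-A/4}\le0.01$. Together these give the left inequality of \eqref{eq:level} at $k=k_i$.

Set $k(i,b)=\min\{k_i,W\}$. Including a decoding error, the exceptional probabilities add up to at most $0.09$. \qed

\subsection{Auxiliary lemmas}

In the first two lemmas $V$ is a random vector of dimension $q'\le q$ with $\E\|V\|^2\le e^\Lambda$. The variable $\Omega$ is arbitrary side information, and $Z\sim\mathcal N(0,I_{q'})$ is independent of $(V,\Omega)$. Write $f(\cdot\mid\Omega)$ for the conditional density of $V+Z$, and put $\ell=-\log f(V+Z\mid\Omega)$.

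\begin{lemma}\label{lem:tail}
We have $\ell\ge0$ and $\Prb(\ell>q(4\Lambda+2x))\le2e^{-x}$ for all $x\ge0$. In particular $\|\ell\|_{L^2}\le Cq\Lambda$.
\end{lemma}

\begin{proof}
The standard Gaussian density is at most $1$, so $\ell\ge0$. Let $g$ be the product of $q'$ standard Cauchy densities. The ratio $g(V+Z)/f(V+Z\mid\Omega)$ has mean $1$, so $\ell\le x-\log g(V+Z)$ except with probability $e^{-x}$. Also $-\log g(\by)\le q\log(\pi(1+\|\by\|^2))$, and $1+\|V+Z\|^2\le3e^{\Lambda+x}$ except with probability $e^{-x}$. Since $\log(3\pi)\le3\Lambda$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $m\ge4$ be an integer and $r=1/(100m\sqrt q)$. On $[-r/2,r/2]$, the function $\zeta\mapsto h(V+Z/\sqrt{1+\zeta}\mid\Omega)$ is within $Cq\Lambda e^{-m/4}$ of a real polynomial of degree at most $m$.
\end{lemma}

\begin{proof}
For complex $|\zeta|\le r$ let
\[
L_\zeta=(1+\zeta)^{q'/2}e^{-\zeta\|Z\|^2/2},\qquad\bar L_\zeta=\E[L_\zeta\mid V+Z,\Omega].
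\]
For real $\zeta$, $\bar L_\zeta$ is the ratio of the conditional densities of $V+Z/\sqrt{1+\zeta}$ and $V+Z$, evaluated at $V+Z$. Thus
\begin{equation}\label{eq:ent}
h(V+Z/\sqrt{1+\zeta}\mid\Omega)=\E\big[\bar L_\zeta(\ell-\log\bar L_\zeta)\big].
\end{equation}

From $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ we obtain
\[
\sup_{|\zeta|\le r}|L_\zeta-1|\le\Xi:=\xi e^\xi,\qquad\xi=\frac{qr^2}2+\frac r2\big|\|Z\|^2-q'\big| .
\]
Let $\chi=|\|Z\|^2-q'|/(4\sqrt q)$. The chi-squared moment generating function gives $\E e^\chi\le2e^{1/8}<3$, and hence $\|\chi\|_{L^{2m}}\le2m$. Since $\xi=1/(2\cdot10^4m^2)+\chi/(50m)$, we get $\|\xi\|_{L^{2m}}\le1/20$ and $\|e^\xi\|_{L^{2m}}\le2$. Therefore $\bar\Xi=\E[\Xi\mid V+Z,\Omega]$ satisfies $\|\bar\Xi\|_{L^m}\le1/10$. The event $\mathcal G=\{\bar\Xi\le1/2\}$ then has $\Prb(\mathcal G^c)\le e^{-m}$.

On $\mathcal G$ the function $\bar L_\zeta$ is holomorphic in $|\zeta|<r$ and stays within $1/2$ of $1$. The part of \eqref{eq:ent} coming from $\mathcal G$ is therefore holomorphic on this disc, with modulus at most $\frac32(\E\ell+1)\le Cq\Lambda$. By Cauchy's estimates, its Taylor polynomial of degree $m$ has error at most $Cq\Lambda2^{-m}$ for $|\zeta|\le r/2$.

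For real $\zeta$ we have $0<\bar L_\zeta\le1+\bar\Xi$. By H\"older's inequality and Lemma~\ref{lem:tail}, the part coming from $\mathcal G^c$ has modulus at most
\[
\E\big[(1+\bar\Xi)\ell+1+(1+\bar\Xi)^2\,;\ \mathcal G^c\big]\le Cq\Lambda\,\Prb(\mathcal G^c)^{1/4}\le Cq\Lambda e^{-m/4}.\qedhere
\]
\end{proof}

Bounding the variance of an information density by a Poincar\'e-type inequality is a known method \citep{pv}. We need a version that scales with the information rather than with the number of blocks.

\begin{lemma}\label{lem:variance}
Suppose Assumptions~\ref{ass:local} and~\ref{ass:moment} hold. For any distribution of $b$ and any $0<s\le\bar s$, let $\imath=\log(f(U\mid b)/f(U))$, where $f$ denotes densities. Then
\[
\E\Var(\imath\mid b)\le Cq\Lambda\,(I(b;U)+1).
\]
\end{lemma}

\begin{proof}
Let $\Delta_j=\log\big(f(U^{(j)}\mid b)/f(U^{(j)}\mid U^{(-j)})\big)$. Then $\imath-\Delta_j$ does not depend on $U^{(j)}$. The blocks are independent given $b$, so the Efron--Stein inequality gives $\E\Var(\imath\mid b)\le\sum_j\E\Delta_j^2$.

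Let $a=Cq\Lambda$ with $C$ large. For $x\le a$ we have $x^2\le(2+a)(e^{-x}-1+x)$, and the right side is nonnegative for all $x$. Since $\E e^{-\Delta_j}=1$, it follows that $\E[\Delta_j^2;\Delta_j\le a]\le(2+a)\E\Delta_j$. Also $\Delta_j\le-\log f(U^{(j)}\mid U^{(-j)})$, so Lemma~\ref{lem:tail} gives $\E[\Delta_j^2;\Delta_j>a]\le1/d$. Finally,
\[
\sum_j\E\Delta_j=\sum_j\big(h(U^{(j)}\mid U^{(-j)})-h(U^{(j)}\mid b)\big)\le h(U)-h(U\mid b)=I(b;U).\qedhere
\]
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\noindent$\bullet$ \textbf{Step 1: the scheme.}
Let $\varrho=1/((W+3)(1+B^2))$. For $\omega\in[0,\varrho)$, call the points of $\omega+\varrho\mathbb Z$ in $(0,\bar s)$ grid points. There are at most $e^{C\Lambda}$ of them. Let $M_{\bc}$ be the denoiser of $\bv_{\bc}$, and consider $d\widehat Y_s=a_s\,ds+dN_s$ with the following drift. From a grid point $\sigma$ until the next grid point or the next level $s_k$, whichever comes first, $a_s=M_{\bc}(\widehat Y_\sigma,\sigma)$. At all other times $a_s=0$. The evolution after a level $s_k$ thus depends on the past only through $\widehat Y_{s_k}$.

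Let $\widehat P_{\bc}$ be the law of this process on $[0,\bar s]$ started at $0$. Let $P_{\bc}$ be the law of $Y$ when $b\sim\gamma_G$. Under $P_{\bc}$, the process $Y$ is Markov, $M_s^*$ is a martingale with $\E\|M_s^*\|^2\le B^2$, and $Y_s-\int_0^sM_r^*dr$ is a Brownian motion. Girsanov's theorem \citep[Chapter~7]{ls} gives $2\KL(P_{\bc}\|\widehat P_{\bc})=\int_0^{\bar s}\E\|M_s^*-a_s\|^2ds$. By orthogonality of martingale increments,
\[
2\KL(P_{\bc}\|\widehat P_{\bc})\le\varrho\sum_\sigma\E\|M_\sigma^*-M_{\bc}(Y_\sigma,\sigma)\|^2+\varrho B^2+(W+2)\varrho B^2 .
\]
The last term accounts for the intervals with zero drift. By \eqref{eq:K}, the average of $\KL(P_{\bc}\|\widehat P_{\bc})$ over $\bc$ and a uniform $\omega$ is at most $\varepsilon+1/2$. We may therefore fix $\omega$ so that
\[
\E\,\KL(P_{\bc}\|\widehat P_{\bc})\le2\varepsilon+1
\]
and no grid point lies within $\varrho/4$ of $\bar s$.

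\medskip\noindent$\bullet$ \textbf{Step 2: likely events for the true process.}
Draw $\bc$, then $b\sim\gamma_G$, then $Y$. The pair $(i,b)$ is uniform, so the event of Lemma~\ref{lem:level} has probability at least $0.9$.

Let $\mu_s^G=2^{-i}\sum_u\mu_s^{uG(u)}$ be the density of $Y_s$ under $P_{\bc}$. We use the classical soft-covering argument. Given $(i,b,Y)$, each value $G(u)$ with $u\ne b_{\le i}$ is uniform. On the event of Lemma~\ref{lem:level}, with $k=k(i,b)$ and $\by=Y_{s_k}$, it follows that
\[
\E\big[\mu^G_{s_k}(\by)\mid i,b,Y\big]\le2^{-i}\mu^b_{s_k}(\by)+\mu_{s_k}(\by)\le2\mu_{s_k}(\by).
\]
Hence $\mu^G_{s_k}(\by)\le20\mu_{s_k}(\by)$ except with a further probability $0.1$.

Let $\Phi_s$ be the density of $P_{\bc}$ with respect to $\widehat P_{\bc}$ on paths up to time $s$. We have $\E(\log\Phi_{\bar s})_+\le2\varepsilon+2$, so $\Phi_{\bar s}\le e^{20(\varepsilon+1)}$ except with probability $0.1$. The process $1/\Phi_s$ is a nonnegative supermartingale under $P_{\bc}$ that starts at $1$. So $\min_k\Phi_{s_k}\ge1/10$ except with probability $0.1$.

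\medskip\noindent$\bullet$ \textbf{Step 3: change of measure.}
Fix $k$ and $\bc$, and consider paths on $[s_k,\bar s]$. By the Markov property, the density of the true law with respect to the law produced by the procedure is
\[
\Theta_k=\frac{\mu^G_{s_k}(Y_{s_k})}{\mu_{s_k}(Y_{s_k})}\cdot\frac{\Phi_{\bar s}}{\Phi_{s_k}} .
\]
Let $\mathcal A_k$ be the event that $\Theta_k\le200e^{20(\varepsilon+1)}$ and that the first $i$ bits $\widehat u$ of $\Dec(Y_{\bar s})$ satisfy $(\widehat u,G(\widehat u))\in R_{i,k,Y_{s_k}}$. This event depends only on $\bc$ and the path on $[s_k,\bar s]$. By Step 2, the probabilities of $\mathcal A_1,\dots,\mathcal A_W$ under the true law add up to at least $0.6$. The procedure therefore succeeds with probability at least
\[
\frac{0.6}{200\,W\,e^{20(\varepsilon+1)}}\ge\frac{e^{-20\varepsilon-26}}{W}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

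For $i\in\cI$ and $G:\{0,1\}^i\to\{0,1\}^{D-i}$, consider the target $\gamma_1^G=(1-\delta)\widetilde\gamma_1+\delta\gamma_G$. A query to its next-token function can be answered from at most one value of $G$.

\medskip\noindent$\bullet$ \textbf{Step 1: removing the mixture.}
For a fixed denoiser, the risk $\frac12\int_0^{\bar s}\E\|X_1-M\|^2ds$ is linear in the target. By \eqref{eq:K} and \eqref{eq:immse} it equals $\cK_\gamma(\bv)+I_\gamma(X_1;Y_{\bar s})$. The mutual information of a mixture exceeds the average over its components by at most the entropy of the component label. Here that entropy is at most $\delta\log(e/\delta)$. Hence, for every field $\bv$,
\[
\cK_{\gamma_1^G}(\bv)\ge\delta\big(\cK_{\gamma_G}(\bv)-1-\log D\big).
\]
Suppose the theorem fails. Then for every $(i,G)$ there is $\theta$ such that $\bv_\theta$, run with the next-token function of $\gamma_1^G$, has $\cK_{\gamma_G}\le c_1\Gamma+1+\log D$.

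Apply Lemma~\ref{lem:reduction} with $\bc=(i,G)$ and $G$ uniformly random. Let $p(i,G,\theta)$ be the success probability of its procedure when the parameter is $\theta$. Then
\begin{equation}\label{eq:succ}
\E\max_\theta p(i,G,\theta)\ge e^{-20c_1\Gamma-C\Lambda}.
\end{equation}
Including a final query at $\widehat u$, the procedure reads at most $Q'=Qe^{C\Lambda}$ values of $G$.

\medskip\noindent$\bullet$ \textbf{Step 2: removing the parameters.}
We use the multi-instance argument from time-space lower bounds \citep[see][]{cglq}. Fix $i$ and $\theta$. Run the procedure $S$ times independently with the same $G$, sampling each value of $G$ when it is first read. A run succeeds only if some pair $(u,G(u))$ read so far lies in the relation $R_{i,k,\by}$ of that run.

Condition on the earlier runs. A pair read in an earlier run lies in the new relation with probability at most $e^{-A/4}$, by the second bound in \eqref{eq:sparse}. A newly read pair does so with probability at most $e^{-A/4}$, by the first bound. Each run thus succeeds with conditional probability at most $SQ'e^{-A/4}$, and $\E\,p(i,G,\theta)^S\le(SQ'e^{-A/4})^S$. By Jensen's inequality,
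\[
\E\max_\theta p(i,G,\theta)\le\Big(\sum_\theta\E\,p(i,G,\theta)^S\Big)^{1/S}\le2SQ'e^{-A/4}.
\]
Comparison with \eqref{eq:succ} gives $A/4\le21c_1\Gamma+C\Lambda$. But $A$ is at least an absolute constant times $\Gamma$, and $\Gamma\ge C_0\Lambda$ by \eqref{eq:size}. This is a contradiction when $c_1$ is small and $C_0$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent$\bullet$ \textbf{Step 1: the target.}
The prompt is $\bc=(i,\kappa,g)$ with independent components. Here $i$ is uniform in $\cI$, $\kappa$ is a hash key, and $g$ is a uniformly random affine map of $\mathbb F_2^D$. For $u\in\{0,1\}^i$ let $\bar u=u0^{D-i}$, and let $G(u)$ be the first $D-i$ bits of $F_\kappa(\bar u)\oplus g(\bar u)$. Set $\gamma_{\bc}=\gamma_G$.

The next-token function equals $1/2$ for the first $i$ bits, and afterwards it is read from $G(b_{\le i})$. It is therefore computable in polynomial size. Because of $g$, the values of $G$ are uniform and pairwise independent given $i$. This proves the first two claims.

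\medskip\noindent$\bullet$ \textbf{Step 2: an attack with real arithmetic.}
Take autoencoders and a network as in the third claim. Then $\Lambda=O(\log D)$. For large $D$, condition \eqref{eq:size} holds and $e^{-A/4}\le2^{-\sqrt D}$. Suppose that $\E\cK_{\gamma_{\bc}}(\bv)\le a\log D$ for some constant $a$ and infinitely many $D$. For these $D$, the procedure of Lemma~\ref{lem:reduction} evaluates polynomial-size networks polynomially many times and succeeds with probability $D^{-O(1)}$.

\medskip\noindent$\bullet$ \textbf{Step 3: finite precision.}
Fano's inequality and $I(b;Y_{\bar s})\le\bar sB^2/2$ give $\bar s\ge B^{-2}$, so $s_0\ge D^{-O(1)}$. Whenever a network is evaluated, the state contains an independent Gaussian summand with variance at least $\min\{s_0,\varrho/4\}\ge D^{-O(1)}$ in each coordinate. Each coordinate therefore has a polynomially bounded density.

A network has $2^{D^{O(1)}}$ rounding thresholds per input coordinate. So there is a constant $a'$ such that, with probability at least $1-2^{-D}$, every coordinate of every network input stays at distance at least $2^{-D^{a'}}$ from all thresholds, and all states have norm at most $2^{D^{a'}}$. Between network evaluations the procedure applies affine maps with fixed, polynomially bounded coefficients. Carrying these out with polynomially many further digits reproduces all rounded network inputs on this event, and hence also $\widehat u$.

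\medskip\noindent$\bullet$ \textbf{Step 4: the contradiction.}
The variables $i$, $g$, $k$, $\by$ and the Gaussian increments are independent of $\kappa$. Fix them so that the success probability over $\kappa$ is at least its average, and hard-wire their finite approximations. This gives a polynomial-size circuit that maps $\kappa$ to $\widehat u0^{D-i}$. Define
\[
R_D=\Big\{(\bar u,w):\ u\in\{0,1\}^i,\ \big(u,(w\oplus g(\bar u))_{\le D-i}\big)\in R_{i,k,\by}\Big\},
\]
and let $R_D$ be empty for the remaining $D$. This relation does not depend on $\kappa$, and by \eqref{eq:sparse} it has the sparsity required in Assumption~\ref{ass:ci}. The circuit finds $\bar u$ with $(\bar u,F_\kappa(\bar u))\in R_D$ with probability $D^{-O(1)}$ for infinitely many $D$. This contradicts that assumption. \qed

\section{Upper Bound}\label{app:upper}

Let $\mathsf W$ be a symmetric channel with binary input and output densities $\mathsf W_0,\mathsf W_1$. Write $\mathsf I(\mathsf W)$ for its mutual information in bits under a uniform input, $\mathsf Z(\mathsf W)=\int\sqrt{\mathsf W_0\mathsf W_1}$, and $\mathsf V(\mathsf W)=\TV(\mathsf W_0,\mathsf W_1)$. We use the standard inequalities
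\[
1-\mathsf Z\le\mathsf I\le\mathsf V,\qquad p_{\rm err}\le\mathsf Z\le2\sqrt{p_{\rm err}},
\]
where $p_{\rm err}$ is the maximum likelihood error. Under any input distribution, the entropy of the input given the output is at most $\mathsf Z$. Adding noise increases $\mathsf Z$ and decreases $\mathsf V$.

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:law}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\bar s=1$. Let $\sigma_k=(1+k/n)/2$ for $0\le k\le n$. Split $b$ into $n$ consecutive groups $b^{1},\dots,b^{n}$ of at most $\lceil D/n\rceil$ bits. Encode each bit of group $k$ independently in its own block, using Lemma~\ref{lem:code} with $(s,s')=(\sigma_{k-1},\sigma_k)$ and a parameter $\eta$ to be chosen. The decoder applies maximum likelihood to each block, so it fails with probability at most $D\eta$.

Call $[0,\sigma_1]$ the first window and $(\sigma_{k-1},\sigma_k]$ the $k$-th window. Given $b^{<k}$, let $\nu_k$ be the following law on strings. The earlier groups equal $b^{<k}$, group $k$ has the law $\gamma_1(\cdot\mid b^{<k})$ defined by the next-token function, and the later groups are independent and uniform. In window $k$ the model first decodes $b^{<k}$ from $Y_s$ by maximum likelihood. It then determines $\nu_k$ for the decoded prefix, using at most $2^{\lceil D/n\rceil}-1$ calls. Its denoiser $M$ is the posterior mean of $X_1$ under that law.

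Let $M^b=\E[X_1\mid b,Y_s]$, and let $\bar M$ be the denoiser obtained by using the true prefix. By \eqref{eq:immse}, the integral of $\frac12\E\|M^b-\bar M\|^2$ over window $k$ is at most the expected relative entropy of $\mu^b_{\sigma_k}$ from the law of $Y_{\sigma_k}$ under $\nu_k$. Both laws are products over groups. The earlier groups contribute $0$, and group $k$ contributes at most $-\log\gamma_1(b^k\mid b^{<k})$. Each later bit contributes at most $\eta$, since its channel has $\mathsf I\le\mathsf V\le\eta$. Summing over $k$,
\[
\frac12\int_0^1\E\|M^b-\bar M\|^2ds\le H(b)+nD\eta .
\]
At each time $M\ne\bar M$ with probability at most $D\eta$, and all denoisers take values in $[0,1]^d$. Replacing $\bar M$ by $M$ thus adds at most $dD\eta$. On the other hand, \eqref{eq:immse} gives
\[
\frac12\int_0^1\E\|M^b-M^*\|^2ds=I(b;Y_1)\ge H(b)-D\eta .
\]
Since $\E\|M^b-M\|^2=\E\|M^b-M^*\|^2+\E\|M^*-M\|^2$, we conclude that $\cK_{\gamma_1}(\bv)\le3dD\eta$.

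Finally, $\|\bv-\bv^*\|^2\le4d$ everywhere. Splitting the time integral at $t=\sqrt\eta$ gives
\[
\cL_{\gamma_1}(\bv)-\cL_{\gamma_1}(\bv^*)\le\sqrt2\,\big(4d\sqrt\eta+3dD\sqrt\eta\big)\le10dD\sqrt\eta .
\]
Because $d\le C_\alpha D^4\log^2(1/\eta)$, the choice $\eta=(\varepsilon/D)^{C_\alpha'}$ with $C_\alpha'$ large proves all claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Here $\Lambda=O(\log D)$, and \eqref{eq:size} holds for large $D$ because $\beta<2/5$. Theorem~\ref{thm:lower} with $\delta=S=1$ gives the lower bound. For $\beta>0$, apply Theorem~\ref{thm:upper} with $n=\lfloor D^{\beta/(2+2\alpha)}\rfloor$ and let $\alpha\to0$. For $\beta=0$, use the identity encoder with $1-T=D^{-2}$ and query all $2^D-1$ prefixes.
\end{proof}

\subsection{Auxiliary lemma}

The next lemma is a one-bit polar wiretap code \citep{arikan,mv}. The random kernels that give the exponent $2+\alpha$ follow \citet{wd}, and the last step follows the polarization lemma of \citet{sv}. We include a proof of the form that we need.

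\begin{lemma}\label{lem:code}
Let $\alpha\in(0,1]$, $\eta\in(0,1/2)$ and $1/2\le s<s'\le1$. There is a randomized encoding of one bit as a vector $\bx\in\{0,1\}^q$, with
\[
q\le C_\alpha(s'-s)^{-2-\alpha}\log^2(1/\eta),
\]
such that the channel from the bit to $\sqrt r\,\bx+Z$ is symmetric for every $r$, has $\mathsf V\le\eta$ at $r=s$, and has $\mathsf Z\le\eta$ at $r=s'$.
\end{lemma}

\begin{proof}
Let $m$ be a large constant and $L$ a uniformly random invertible $m\times m$ matrix over $\mathbb F_2$, with rows $L_1,\dots,L_m$. For a symmetric channel $\mathsf W$ and $j\le m$, define $\mathsf W^{(j)}$ as follows. To send a bit, draw $\bx$ uniformly subject to $L_1\bx=\dots=L_{j-1}\bx=0$ and to $L_j\bx$ being that bit, and send each coordinate through $\mathsf W$. This channel is symmetric. It has the same $\mathsf I$, $\mathsf Z$ and $\mathsf V$ as the channel from $L_j\bx$ to the outputs together with $L_1\bx,\dots,L_{j-1}\bx$, for uniform $\bx$. By the chain rule, the average of $\mathsf I(\mathsf W^{(j)})$ over $j$ is $\mathsf I(\mathsf W)$.

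\medskip\noindent$\bullet$ \textbf{Step 1: contraction.}
Fix $a\in(0,1/4)$ with $2/(1-4a)=2+\alpha$, and let $\Psi=\min\{\mathsf Z,\mathsf V\}^a$. We claim that, for $m$ large depending only on $a$ and for uniform $j$,
\begin{equation}\label{eq:contract}
\E_{L,j}\Psi(\mathsf W^{(j)})\le m^{-1/2+2a}\,\Psi(\mathsf W).
\end{equation}
Below, $\mathsf I$, $\mathsf Z$ and $\mathsf V$ without argument refer to $\mathsf W$, and $|\bx|$ is the Hamming weight.

Suppose first that $\mathsf Z\le1/m$, so that $\Psi(\mathsf W)=\mathsf Z^a$. Subadditivity of the square root gives $\mathsf Z(\mathsf W^{(j)})\le\sum\mathsf Z^{|\bx|}$, summed over the encodings $\bx$ of the bit $1$. A given nonzero $\bx$ is such an encoding with probability at most $2^{1-j}$. Hence
\[
\E_L\mathsf Z(\mathsf W^{(j)})\le2^{1-j}\big((1+\mathsf Z)^m-1\big)\le2^{2-j}m\mathsf Z .
\]
By Jensen's inequality the left side of \eqref{eq:contract} is at most $C_am^{a-1}\Psi(\mathsf W)$.

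Suppose next that $\mathsf V\le1/m$. For uniform $\bx$, the coordinates are independent given the outputs, and the conditional bias of each has mean absolute value $\mathsf V$. Fourier expansion therefore gives $\mathsf V(\mathsf W^{(j)})\le\sum\mathsf V^{|\boldsymbol z|}$, summed over $\boldsymbol z\in L_j+\operatorname{span}(L_1,\dots,L_{j-1})$. Each of these $2^{j-1}$ vectors is uniform among the nonzero vectors. Hence $\E_L\mathsf V(\mathsf W^{(j)})\le2^{j-m+1}m\mathsf V$, and we conclude as before.

In the remaining case $\Psi(\mathsf W)\ge m^{-a}$. Let $\Sigma$ be minus the binary logarithm of the posterior probability of a uniform $\bx$ given its outputs. It is a sum of $m$ independent nonnegative variables, each with mean $1-\mathsf I$ and with tail at most $2^{1-x}$ at $x$. Put $w=\sqrt m\log m$. By Bernstein's inequality, $|\Sigma-m(1-\mathsf I)|\le w$ except with probability $m^{-\omega(1)}$, uniformly in $\mathsf W$. The first $j$ rows of $L$ annihilate a given nonzero vector with probability at most $2^{-j}$, so they form a universal hash family.

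If $j-1\ge m(1-\mathsf I)+2w$, there are at most $2^{m(1-\mathsf I)+w}$ typical candidates for $\bx$. The first $j-1$ rows single out the true one except with probability $m^{-\omega(1)}$. Thus $\E_L\mathsf Z(\mathsf W^{(j)})=m^{-\omega(1)}$.

If $j\le m(1-\mathsf I)-2w$, we use the leftover hash lemma \citep{ill}: a universal hash of a source whose atoms have mass at most $2^{-j-w}$ gives $j$ bits within $2^{-w/2}$ of uniform, on average over the hash. Applied to the typical part of the posterior, it gives $\E_L\mathsf V(\mathsf W^{(j)})=m^{-\omega(1)}$.

At most $4w+2$ indices remain. The left side of \eqref{eq:contract} is then at most $(4w+3)/m\le m^{-1/2+a}$, which proves the claim.

\medskip\noindent$\bullet$ \textbf{Step 2: separating two noise levels.}
Let $\mathsf W$ and $\mathsf W'$ be the Gaussian channels on $\{0,1\}$ with ratios $s$ and $s'$. By \eqref{eq:immse}, $\Delta=\mathsf I(\mathsf W')-\mathsf I(\mathsf W)\ge(s'-s)/C$. Apply the same $N$ independent choices of $(L,j)$ to both channels, and call the results $\mathsf W_N$ and $\mathsf W_N'$. Then $\E[\mathsf I(\mathsf W_N')-\mathsf I(\mathsf W_N)]=\Delta$.

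If $\mathsf Z(\mathsf W_N')>1/8$, then $\mathsf I(\mathsf W_N')\le\mathsf V(\mathsf W_N')\le8\Psi(\mathsf W_N')$. If $\mathsf V(\mathsf W_N)>1/8$, then $1-\mathsf I(\mathsf W_N)\le\mathsf Z(\mathsf W_N)\le8\Psi(\mathsf W_N)$. If one of these cases always occurred, \eqref{eq:contract} would give $\Delta\le16m^{-N(1/2-2a)}$. Take the least $N$ for which this inequality fails. We obtain a code of length $m^N\le C_\alpha\Delta^{-2-\alpha}$ with $\mathsf Z(\mathsf W_N')\le1/8$ and $\mathsf V(\mathsf W_N)\le1/8$.

\medskip\noindent$\bullet$ \textbf{Step 3: amplification.}
Sending a bit twice changes $(\mathsf Z,\mathsf V)$ to at most $(\mathsf Z^2,2\mathsf V)$. Sending two random bits whose sum is the given bit changes it to at most $(2\mathsf Z,\mathsf V^2)$. Perform both operations. The length is multiplied by $4$, and the quantity $4\max\{\mathsf Z(\mathsf W'_N),\mathsf V(\mathsf W_N)\}$, initially at most $1/2$, is replaced by at most its square. After $\lceil\log_2\log_2(1/\eta)\rceil$ rounds it is at most $\eta$, and the length has grown by a factor of at most $C\log^2(1/\eta)$.
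\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Anari et al.(2025)]{anari} N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

\bibitem[Ar{\i}kan(2009)]{arikan} E. Ar{\i}kan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory}, 55(7), 2009.

\bibitem[Arriola et al.(2025)]{arriola} M. Arriola et al. Block diffusion: Interpolating between autoregressive and diffusion language models. \emph{ICLR}, 2025.

\bibitem[Benton et al.(2024)]{benton} J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[Canetti et al.(2004)]{cgh} R. Canetti, O. Goldreich, and S. Halevi. The random oracle methodology, revisited. \emph{J. ACM}, 51(4), 2004.

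\bibitem[Canetti et al.(2018)]{ccrr} R. Canetti, Y. Chen, L. Reyzin, and R. D. Rothblum. Fiat--Shamir and correlation intractability from strong KDM-secure encryption. \emph{EUROCRYPT}, 2018.

\bibitem[Chakraborty et al.(2026)]{chakraborty} S. Chakraborty, Q. Berthet, and P. L. Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.

\bibitem[Chen et al.(2024)]{forcing} B. Chen et al. Diffusion forcing: Next-token prediction meets full-sequence diffusion. \emph{NeurIPS}, 2024.

\bibitem[Chen et al.(2023)]{chen2023} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.

\bibitem[Chen and Wang(2026)]{chenwang} S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

\bibitem[Chung et al.(2020)]{cglq} K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. \emph{FOCS}, 2020.

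\bibitem[Ghio et al.(2024)]{ghio} D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{PNAS}, 121(27), 2024.

\bibitem[Guo et al.(2005)]{gsv} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51(4), 2005.

\bibitem[Guo et al.(2026)]{cola} H. Guo et al. Continuous latent diffusion language model. arXiv:2605.06548, 2026.

\bibitem[Gupta et al.(2024)]{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.

\bibitem[Impagliazzo et al.(1989)]{ill} R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.

\bibitem[Jiao et al.(2024)]{jiao} Y. Jiao, Y. Lai, Y. Wang, and B. Yan. Convergence analysis of flow matching in latent space with transformers. arXiv:2404.02538, 2024.

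\bibitem[Kalai et al.(2017)]{krr} Y. T. Kalai, G. N. Rothblum, and R. D. Rothblum. From obfuscation to the security of Fiat--Shamir for proofs. \emph{CRYPTO}, 2017.

\bibitem[Kim et al.(2025)]{kim} J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. \emph{ICML}, 2025.

\bibitem[Kingma et al.(2021)]{kingma} D. P. Kingma, T. Salimans, B. Poole, and J. Ho. Variational diffusion models. \emph{NeurIPS}, 2021.

\bibitem[Liang et al.(2026)]{aurora} J. Liang et al. AURORA-LM: Autoencoding unified representation for continuous-latent diffusion language modeling. arXiv:2608.02602, 2026.

\bibitem[Lipman et al.(2023)]{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Liptser and Shiryaev(2001)]{ls} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

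\bibitem[Mahdavifar and Vardy(2011)]{mv} H. Mahdavifar and A. Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. \emph{IEEE Trans. Inform. Theory}, 57(10), 2011.

\bibitem[Montanari and Vu(2025)]{montanari} A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

\bibitem[Oko et al.(2023)]{oko} K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.

\bibitem[Polyanskiy and Verd\'u(2014)]{pv} Y. Polyanskiy and S. Verd\'u. Empirical distribution of good channel codes with nonvanishing error probability. \emph{IEEE Trans. Inform. Theory}, 60(1), 2014.

\bibitem[Rombach et al.(2022)]{rombach} R. Rombach, A. Blattmann, D. Lorenz, P. Esser, and B. Ommer. High-resolution image synthesis with latent diffusion models. \emph{CVPR}, 2022.

\bibitem[Sahai and Vadhan(2003)]{sv} A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. \emph{J. ACM}, 50(2), 2003.

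\bibitem[Song(2024)]{song} M. J. Song. Cryptographic hardness of score estimation. \emph{NeurIPS}, 2024.

\bibitem[Spielman(1996)]{spielman} D. A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 42(6), 1996.

\bibitem[Verd\'u(2010)]{verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56(8), 2010.

\bibitem[Wang and Duursma(2021)]{wd} H.-P. Wang and I. M. Duursma. Polar codes' simplicity, random codes' durability. \emph{IEEE Trans. Inform. Theory}, 67(3), 2021.

\bibitem[Xun and Price(2026)]{xun} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\end{document}
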